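# A Sharp Threshold for Testing Independence from Nearest Neighbor Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based tests of independence compare a graph built on one variable with a graph built on the other. We ask which dependence can be detected, by any statistic, when both graphs are sparse. The data have fixed dimensions and absolutely continuous marginals, and each graph is a $k$-nearest neighbor graph with fixed $k$ or a minimum spanning tree. Let $\rho$ be the maximal correlation. Let $b^X$ and $b^Y$ be the mean numbers of other points in the component of a typical point, in the Poisson limits of the two graphs. We construct a permutation test, based on cycles that alternate between the graphs, that is consistent whenever $b^Xb^Y\rho^4>1$. It thus detects every dependence if one of the graphs percolates or is a spanning tree. For $k=1$ in any dimensions, and for any fixed $k$ with scalar data, the threshold is sharp in the worst case. For each $\rho$ below it, there is an alternative against which no test based on the ranked nearest neighbor and farthest point graphs is consistent. In the same cases we obtain the limiting likelihood ratio of the nearest neighbor graphs for a two-cluster family. For scalar data and one neighbor, the critical correlation is $(e^2-5)^{-1/2}$.

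## 1. Introduction

Many analyses assess dependence by asking whether observations that are close in one variable are also close in another. For instance, Knox (1964) counted pairs of disease cases that were close in both space and time, and Huh et al. (2024) compared learned representations through the overlap of their nearest neighbor lists.

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent draws from a distribution $P_{XY}$ on $\mathbb R^p\times\mathbb R^q$. We wish to test
$$H_0:P_{XY}=P_XP_Y\quad\text{versus}\quad H_1:P_{XY}\ne P_XP_Y .$$
Throughout, $p$ and $q$ are fixed, and the marginals have Lebesgue densities $f_X$ and $f_Y$. A joint density is not assumed.

Friedman & Rafsky (1983) built a sparse graph on each sample and counted the common edges. This count is a generalized correlation $\sum_{i,j}A_{ij}B_{ij}$ in the sense of Daniels (1944). Liu, Zhou & Chen (2024) introduced the Generalized Independence Test (GIT), which combines four such correlations formed from $k$-nearest neighbor graphs ($k$-NNGs) and $k$-farthest point graphs. Their consistency results for these graphs concern dense constructions. Their Theorems 5 and 6 require a normalized edge covariance to be of larger order than $n^{-1/2}$. That covariance is $O(k/n)$, so $k/n^{1/2}$ must diverge.

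In neighboring problems, a bounded number of edges per observation is enough. Two-sample tests on a $k$-NNG with fixed $k$, or on a minimum spanning tree (MST), are consistent against general alternatives (Henze, 1988; Henze & Penrose, 1999). Bhattacharya (2020) and Kanekar (2025) studied the local power of the nearest neighbor version. The coefficients of Azadkia & Chatterjee (2021) and Deb, Ghosal & Sen (2020) detect general dependence from one sparse graph, but they use the ranks or values of the other variable. These results concern particular statistics. They leave open how much two sparse graphs reveal about dependence, and whether farthest point graphs reveal anything more.

A simple example shows that the answer involves a phase transition. Let $X=U^X+2s^X$ and $Y=U^Y+2s^Y$. Here $s^X,s^Y$ are fair signs with correlation $\theta$, and $U^X,U^Y$ are independent uniform noise on $[0,1]$. Table 1 lists consequences of our results. At $\theta=0.5$, no statistic can extract much power from the two 1-NNGs. At $\theta=0.7$, the same graphs allow consistent testing, although their common edges do not.

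**Table 1.** Best limiting power at level 0.05 in the two-cluster example.

| Information used | $\theta=0.5$ | $\theta=0.7$ |
|---|---|---|
| Number of common edges of the 1-NNGs | $<0.16$ | $<0.16$ |
| The two 1-NNGs | $<0.16$ | 1 |
| The two MSTs | 1 | 1 |
| The two farthest point graphs | 1 | 1 |

We make four contributions. First, we extend the common edge count to counts of alternating cycles. The resulting test is consistent against every alternative whose maximal correlation exceeds a constant $\rho_c$, which depends only on the dimensions and the types of graph. This constant is zero for the MST, and for the 2-NNG in sufficiently high dimension. Second, when $k=1$ or the data are scalar, we prove that $\rho_c$ is positive and cannot be lowered by any test based on the four rank matrices that GIT forms from ordinary nearest and farthest neighbors. Third, in these cases we find the exact power envelope for a two-cluster family below the threshold. Finally, for scalar data, we show that farthest point graphs can consistently detect dependence that no function of the nearest neighbor graphs can.

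The threshold is of Kesten–Stigum type (Kesten & Stigum, 1966). We borrow the use of cycle counts at such a threshold from Mossel, Neeman & Sly (2015), who studied the stochastic block model. We also use the small subgraph conditioning method of Robinson & Wormald (1992) and Janson (1995). In the block model, edges are independent given the labels. Here the graphs are geometric and their likelihood is not explicit, so the second moment bound needs a different argument.

Section 2 defines the test, and Section 3 states the theory. Section 4 works out the scalar case, and Section 5 lists open questions. Complete proofs are in the Supplement that follows.

## 2. Alternating cycle test

For $Z\in\{X,Y\}$, let $G^Z$ be an undirected graph on $\{1,\ldots,n\}$ built from the Euclidean distances in sample $Z$. We consider two constructions, and the two samples need not use the same one.

***Example 1*** *(Nearest neighbor graph).* Fix $k\ge1$. Set $S^Z_{ij}=k+1-l$ if $Z_j$ is the $l$th nearest neighbor of $Z_i$ for some $l\le k$, and $S^Z_{ij}=0$ otherwise. The graph $G^Z$ joins $i$ and $j$ when $S^Z_{ij}+S^Z_{ji}>0$. Define $\mathbf D^Z$ in the same way as $\mathbf S^Z$, using the $k$ farthest points. The nearest and farthest neighbor matrices in Examples 1 and 4 of Liu, Zhou & Chen (2024) are functions of $\mathbf S^Z$ and $\mathbf D^Z$.

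***Example 2*** *(Minimum spanning tree).* Let $G^Z$ be the MST. Equivalently, join two points $u,v$ if, from one of them, the set reachable by steps shorter than $\|u-v\|$ is finite and omits the other. This rule also applies to infinite point sets. For a homogeneous Poisson process with a point added at the origin, all components are infinite and the origin has mean degree two (Aldous & Steele, 1992).

In both examples, the degrees lie between 1 and a constant $\Delta\ge2$ that depends only on $k$ and the dimensions.

For $h\ge1$, let $A^Z_{ij}=1$ if $i\neq j$ and their distance in $G^Z$ is at most $h$, and let $A^Z_{ij}=0$ otherwise. We call a pair with $A^Z_{ij}=1$ a $Z$-link. The number of alternating cycles with $\ell$ links of each kind is
$$N_{\ell,h}=\frac1{2\ell}\sum_{i_1,\ldots,i_{2\ell}\ \text{distinct}}A^X_{i_1i_2}A^Y_{i_2i_3}\cdots A^X_{i_{2\ell-1}i_{2\ell}}A^Y_{i_{2\ell}i_1}.$$
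Thus $N_{1,1}$ is the common edge count. Put
$$\hat b^Z_h=\frac1n\sum_{i,j}A^Z_{ij},\qquad \hat\lambda_{\ell,h}=\frac{(\hat b^X_h\hat b^Y_h)^\ell}{2\ell},\qquad J_n=\lceil(\log n)^{1/3}\rceil .$$
The test statistic is
$$T^*=\max_{1\le \ell,h\le J_n}\frac{N_{\ell,h}-\hat\lambda_{\ell,h}}{\ell h\,\hat\lambda_{\ell,h}^{1/2}}.$$
We reject $H_0$ when $T^*$ exceeds its $(1-\alpha)$-quantile under uniform permutation of the $Y$ sample. The test has level $\alpha$ for every $n$. Given the graphs, $T^*$ can be computed in $n^{1+o(1)}$ operations by following links from each vertex.

## 3. Theoretical properties

### 3.1. Moment properties

Write $\mathbb E_\pi$ and $\mathbb P_\pi$ for expectation and probability under the permutation null distribution.

**Theorem 1.** *Uniformly over $\ell,h\le J_n$ and over pairs of graphs with degrees between 1 and $\Delta$,*
$$\mathbb E_\pi(N_{\ell,h}-\hat\lambda_{\ell,h})^2=\hat\lambda_{\ell,h}+O(n^{-1/2}).$$
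*Consequently, for all large $n$, $\mathbb P_\pi(T^*\ge t)\le3/t^2$ for every $t>0$.*

The proof is in Supplement S1. The theorem also provides the conservative critical value $(3/\alpha)^{1/2}$, which needs no resampling.

### 3.2. Asymptotic properties

Apply the construction used for $G^Z$ to a homogeneous Poisson process of the same dimension, with a point added at the origin. Let $b^Z_h$ be the expected number of other points within graph distance $h$ of the origin. It does not depend on the intensity. Define
$$\lambda_{\ell,h}=\frac{(b^X_hb^Y_h)^\ell}{2\ell},\qquad b^Z=\lim_{h\to\infty}b^Z_h\in[1,\infty],\qquad \rho_c=(b^Xb^Y)^{-1/4}.$$

Let $K:L^2(P_Y)\to L^2(P_X)$ be the conditional expectation operator. Its norm on functions of mean zero is the maximal correlation $\rho=\sup_{f,g}\operatorname{Corr}\{f(X),g(Y)\}$, which vanishes only under independence (Rényi, 1959). Since $K$ preserves constants,
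$$\tau_\ell:=\operatorname{tr}\{(K^*K)^\ell\}\ge1+\rho^{2\ell},\tag{1}$$
where $\tau_\ell=\infty$ is allowed.

**Theorem 2.** *Suppose that $P_{XY}$ has a density $r$ with respect to $P_XP_Y$ that is bounded away from zero and infinity. For fixed $h$ and $J$, the counts $N_{1,h},\ldots,N_{J,h}$ converge jointly in distribution to independent Poisson variables with means $\lambda_{\ell,h}\tau_\ell$, $\ell=1,\ldots,J$.*

The proof is in Supplement S2. Under $H_0$ we have $\tau_\ell=1$, so the limit is distribution-free. Under an alternative, the mean moves by at least $\lambda_{\ell,h}^{1/2}\rho^{2\ell}$ null standard deviations. This quantity diverges with $\ell$ exactly when $b^X_hb^Y_h\rho^4>1$.

### 3.3. Power consistency

The next result needs no condition on the joint density.

**Theorem 3.** *Let each graph be as in Example 1 or 2. If $\rho>\rho_c$, or if $P_{XY}$ is not absolutely continuous, then $T^*\to\infty$ in probability. The power of the test then tends to one at every level $\alpha\in(0,1)$.*

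The proof is in Supplement S3.

If the Poisson graph has an infinite component, then $b^Z=\infty$. For the $k$-NNG, Häggström & Meester (1996) proved that this holds for all large $k$ in each dimension at least two, and for $k\ge2$ in all sufficiently high dimensions. Balister & Bollobás (2013) proved it for $k\ge11$ in the plane.

*Corollary 1.* The test is consistent against every alternative with absolutely continuous marginals if at least one of the two graphs is:

- an MST, in any dimension;
- a $k$-NNG with $k\ge2$, in sufficiently high dimension;
- a $k$-NNG in dimension at least two with a sufficiently large fixed $k$, where $k\ge11$ suffices in the plane.

### 3.4. Sharpness of the threshold

We now show that no other statistic has a smaller worst-case threshold in the following cases.

**Condition 1.** Each graph is a nearest neighbor graph as in Example 1, and either has $k=1$ or is built on scalar data.

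**Theorem 4.** *Under Condition 1, $\rho_c>0$. For every $\rho\in(0,\rho_c)$ there is a distribution $P_{XY}$, with a bounded density and maximal correlation $\rho$, such that the laws of $(\mathbf S^X,\mathbf D^X,\mathbf S^Y,\mathbf D^Y)$ under $P_{XY}$ and under $P_XP_Y$ are mutually contiguous. Hence, for any $\alpha\in(0,1)$ and any level-$\alpha$ tests based on these matrices, the upper limit of the power is less than one.*

The alternatives extend the example in Section 1. Construct $\mathcal K\subset[0,1]$ by removing, at each stage $j\ge1$, the open middle fraction $(j+1)^{-2}$ of every remaining interval. This set has Lebesgue measure $1/2$. Let $U^X$ be uniform on $[0,1]$ if $p=1$, and uniform on $\mathcal K^p$ if $p\ge2$. Define $U^Y$ in the same way in dimension $q$. Let $s^X,s^Y$ be fair signs with correlation $\theta\in[0,1)$. Take $U^X$, $U^Y$ and the pair of signs to be independent, and set
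$$X=U^X+2p\,s^Xe_1,\qquad Y=U^Y+2q\,s^Ye_1,\tag{2}$$
where $e_1$ is the first coordinate vector. The maximal correlation is $\theta$.

Theorem 4 uses this model with a fraction of independent outliers, which make the farthest point graphs uninformative. Without outliers, we obtain the limiting likelihood ratio.

**Theorem 5.** *Assume Condition 1 and model (2) with $0<\theta<\rho_c$. Under $P_XP_Y$, the likelihood ratio of $(\mathbf S^X,\mathbf S^Y)$ converges in distribution to*
$$W=\prod_{\ell\ge1}(1+\theta^{2\ell})^{\Pi_\ell}\exp(-\lambda_\ell\theta^{2\ell}),\qquad\lambda_\ell=\frac{(b^Xb^Y)^\ell}{2\ell},$$
*where the $\Pi_\ell$ are independent Poisson variables with means $\lambda_\ell$. The power of the most powerful level-$\alpha$ test of $P_XP_Y$ against $P_{XY}$ based on $(\mathbf S^X,\mathbf S^Y)$ converges to*
$$\inf_{c\ge0}\{c\alpha+\mathbb E(W-c)_+\}<1.$$
*This limit is at most $\alpha+[\alpha(1-\alpha)\{(1-b^Xb^Y\theta^4)^{-1/2}-1\}]^{1/2}$.*

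Theorems 4 and 5 are proved in Supplements S4 and S5.

## 4. Performance analysis

For scalar data and one neighbor, the threshold has a closed form.

**Proposition 1.** *For the 1-NNG in dimension one, $b_1^Z=4/3$ and $b^Z=e^2-5$. If both graphs are of this kind, then $\rho_c=(e^2-5)^{-1/2}\approx0.647$.*

The next result gives a precise sense in which the dissimilarity information proposed by Liu, Zhou & Chen (2024) cannot be replaced by a better similarity statistic.

**Proposition 2.** *Let $p=q=1$, fix $k$, and consider model (2) with $0<\theta<\rho_c$. No test based on $(\mathbf S^X,\mathbf S^Y)$ is consistent, whereas a permutation test based on $(\mathbf D^X,\mathbf D^Y)$ is consistent.*

Supplement S6 proves both propositions and derives Table 1.

## 5. Conclusion and Discussion

Under Condition 1, the smallest maximal correlation that guarantees detection is determined by the mean component sizes, and alternating cycles attain it. When either mean is infinite, two graphs of bounded degree suffice for universal consistency.

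Several questions remain open. The lower bound is a worst-case statement, and particular alternatives may be detectable below $\rho_c$. We have not determined the threshold for the bivariate normal family or the behavior at $\rho=\rho_c$. The lower bound also does not cover $k\ge2$ in dimension at least two when the graph fails to percolate, or tests that use edge lengths. Robust graphs and growing dimension lie outside our analysis. Finally, our results are asymptotic, and we have not studied finite-sample power.

## Supplementary Material

Constants $c,C>0$ do not depend on $n$. We write $(n)_v=n(n-1)\cdots(n-v+1)$. "With high probability" means with probability tending to one.

### S1. Proof of Theorem 1

Each index has at most $D=\Delta^{h+1}$ links of each kind. Consider a union of distinct alternating cycles with $v$ vertices. Suppose its $X$-links form $c_X$ connected components and its $Y$-links form $c_Y$. Every vertex carries a link of each kind, so $c_X,c_Y\le v/2$. If both are equalities, every vertex has exactly one link of each kind, and the cycles are vertex-disjoint. Hence
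$$c_X+c_Y\le v-1\quad\text{if two of the cycles share a vertex.}\tag{3}$$

Let $H^Z_a$ count sequences of $a$ vertex-disjoint ordered $Z$-links. For large $n$ and $a\le 2J_n$,
$$(n\hat b^Z_h-4aD)^a\le H^Z_a\le(n\hat b^Z_h)^a .$$
For $\ell,h\le J_n$ we have $(\ell D)^\ell=n^{o(1)}$. Therefore
$$\mathbb E_\pi N_{\ell,h}=\frac{H^X_\ell H^Y_\ell}{2\ell\,(n)_{2\ell}}=\hat\lambda_{\ell,h}+O(n^{-1+o(1)}).$$
Similarly, the expected number of ordered pairs of vertex-disjoint cycles is
$$\frac{H^X_{2\ell}H^Y_{2\ell}}{(2\ell)^2(n)_{4\ell}}=\hat\lambda_{\ell,h}^2+O(n^{-1+o(1)}).$$

Two distinct cycles can intersect in at most $(C\ell)^{C\ell}$ patterns. By (3), each pattern has expected count at most $n^{c_X+c_Y}D^{8\ell}/(n)_v\le n^{-1+o(1)}$. Combining these estimates proves the first assertion.

The second follows from Markov's inequality and a union bound, because $\hat\lambda_{\ell,h}\ge1/(2\ell)$ and $\sum_{\ell,h}(\ell h)^{-2}<3$. ∎

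### S2. Proof of Theorem 2

For the $k$-NNG, call an edge an *$R$-edge* if its length is at most $R$. For the MST, require also that the finite reachable set in Example 2 lies within distance $R$ of its starting point. In the samples, we apply this definition after multiplying the $X_i$ by $n^{1/p}$ and the $Y_i$ by $n^{1/q}$.

An *$R$-link* is a pair joined by a path of at most $h$ $R$-edges. The $R$-links at a point are determined by the points within distance $(h+3)R$ of it.

Let $g^Z_R(\varphi,u)$ be the probability that $0$ and $u$ form an $R$-link when both are added to a Poisson process of intensity $\varphi>0$. By the Mecke formula, the mean number of $R$-links at an added origin is
$$b^Z_{h,R}(\varphi)=\varphi\int g^Z_R(\varphi,u)\,du .$$
It increases to $b^Z_h$ as $R\to\infty$.

We use the following local approximation. Fix centers $\xi_1,\ldots,\xi_a\in\mathbb R^p$ and $\zeta_1,\ldots,\zeta_a\in\mathbb R^q$. Consider the $2a$ point processes
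$$\{n^{1/p}(X_i-\xi_j)\}_i,\qquad \{n^{1/q}(Y_i-\zeta_j)\}_i,$$
formed from $n-O(1)$ observations and restricted to a fixed ball. Their total variation distance from independent Poisson processes with intensities $f_X(\xi_j)$ and $f_Y(\zeta_j)$ tends to zero, in Lebesgue measure on bounded sets of centers.

Indeed, at distinct Lebesgue points this is the usual Poisson approximation, provided that the expected number of observations falling in both an $X$-window and a $Y$-window tends to zero. By Fubini's theorem, the integral of that expectation over the two centers is $O(n\cdot n^{-2})$. This argument applies to every $P_{XY}$ with the given marginals.

**Lemma S1.** *The expected number of links that are not $R$-links, divided by $n$, tends to zero as $n\to\infty$ and then $R\to\infty$. Moreover, $\hat b^Z_h\to b^Z_h$ in probability.*

*Proof.* Apply the local approximation around one and around two observations. Since the degrees are bounded, the average number of $R$-links per observation converges in $L^2$ to $\mathbb E\,b^Z_{h,R}\{f_Z(Z)\}$. This limit increases to $b^Z_h$.

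Each edge lies on boundedly many paths of length at most $h$. It therefore remains only to prove the first assertion for edges. For the $k$-NNG, the rescaled distance to the $k$th neighbor is tight, by the local approximation. The MST has $n-1$ edges, while the expected number of its $R$-edges divided by $n$ tends to $b^Z_1/2=1$. ∎

Suppose now that $P_{XY}$ has a Lebesgue density $f=rf_Xf_Y$, with no bounds on $r$. Put
$$w=\min(f,R)\,\mathbb I(\|x\|\le R,\ \|y\|\le R).$$
Mark each observation independently with probability $w/f$. Let $N^R_{\ell,h}\le N_{\ell,h}$ count the cycles whose vertices are all marked and whose links are all $R$-links. The graphs are still built on the full sample.

**Lemma S2.** *For fixed $h,R,J$, the counts $N^R_{\ell,h}$, $\ell\le J$, converge jointly in distribution to independent Poisson variables. Their means $\nu_{\ell,R}$ increase to $\lambda_{\ell,h}\tau_\ell$ as $R\to\infty$.*

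*Proof.* We compute joint factorial moments. Because $w$ is bounded and has bounded support, a pattern of cycles on $v$ vertices has expected count
$$O\big(n^v\,n^{-(v-c_X)}\,n^{-(v-c_Y)}\big).$$
By (3), intersecting cycles contribute $O(1/n)$.

For vertex-disjoint cycles with $2a$ vertices in total, integrate over the positions of those vertices. Write the ends of the $j$th $X$-link as $\xi_j$ and $\xi_j+n^{-1/p}u_j$. Write the ends of the $j$th $Y$-link as $\zeta_j$ and $\zeta_j+n^{-1/q}v_j$. The Jacobian $n^{-2a}$ asymptotically cancels the number $(n)_{2a}$ of index choices.

The resulting integrand and its domain are bounded. The translated factors $w$ converge in measure, by continuity of translation in $L^1$. By the local approximation, the probability that all the links are present converges in measure to
$$\prod_jg^X_R\{f_X(\xi_j),u_j\}\,g^Y_R\{f_Y(\zeta_j),v_j\}.$$
The limiting integral factorizes over the cycles. With $\xi_{\ell+1}=\xi_1$, a cycle with $2\ell$ vertices contributes
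$$\nu_{\ell,R}=\frac1{2\ell}\int\prod_{j=1}^\ell w(\xi_j,\zeta_j)\,w(\xi_{j+1},\zeta_j)\,\frac{b^X_{h,R}\{f_X(\xi_j)\}}{f_X(\xi_j)}\,\frac{b^Y_{h,R}\{f_Y(\zeta_j)\}}{f_Y(\zeta_j)}\,d\xi\,d\zeta .$$
These are the factorial moments of independent Poisson variables.

By monotone convergence, $\nu_{\ell,R}/\lambda_{\ell,h}$ increases to
$$\int\prod_{j=1}^\ell r(\xi_j,\zeta_j)\,r(\xi_{j+1},\zeta_j)\,dP_X^\ell\,dP_Y^\ell.\tag{4}$$
Split the cycle into two paths of length $\ell$. This identifies (4) as the squared Hilbert–Schmidt norm of an alternating product of $\ell$ factors $K$ and $K^*$, which is $\tau_\ell$. ∎

To finish the proof of Theorem 2, let $r$ be bounded away from zero and infinity. Given the two unordered samples, a pairing has probability proportional to the product of $r$ over its pairs. Prescribe the partners of $v$ given $X$-points. The pairings obeying two such prescriptions are in bijection by a map that changes at most $2v$ partners. Each prescription therefore has probability at most $C^v/(n)_v$.

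Call a $Z$-link bad if it is not an $R$-link, or if one of its ends has $\|Z_i\|>R$ or $f_Z(Z_i)>R^{1/3}$. For large $R$, every cycle without bad links is counted by $N^R_{\ell,h}$. The counting in S1 then gives
$$\mathbb E(N_{\ell,h}-N^R_{\ell,h})\le Cn^{-1}\,\mathbb E(\text{number of bad links}),$$
with $C$ independent of $R$. By Lemma S1, this tends to zero as $n\to\infty$ and then $R\to\infty$. Lemma S2 now gives the theorem. ∎

*Remark S1.* The same proof applies to cycles whose vertices all lie in a Borel set $\mathcal X_0\times\mathcal Y_0$. Multiply $w$ by the indicator of this set, and restrict the integral (4) accordingly.

### S3. Proof of Theorem 3

By Theorem 1, it suffices to show that $T^*\to\infty$ in probability.

*Absolutely continuous case.* Choose $h$ with $b^X_hb^Y_h\rho^4>1$. Fix $\ell$ and write $\lambda=\lambda_{\ell,h}$. By (1) and Lemma S2, some $R$ satisfies $\nu_{\ell,R}\ge\lambda(1+\rho^{2\ell}/2)$. Lemma S1 gives $\hat\lambda_{\ell,h}\to\lambda$ in probability. Hence, for each $t>0$,
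$$\liminf_n\mathbb P(T^*>t)\ge\mathbb P\big[\mathrm{Poisson}\{\lambda(1+\rho^{2\ell}/2)\}>\lambda+t\ell h\lambda^{1/2}+1\big].$$
As $\ell\to\infty$, we have $\lambda^{1/2}\rho^{2\ell}/\ell\to\infty$. The right side then tends to one by Chebyshev's inequality.

*Remaining case.* There is a compact Lebesgue-null set $E$ with $P_{XY}(E)=2\delta>0$. Tile $\mathbb R^p$ and $\mathbb R^q$ by cubes of volume $1/n$. For a cube $I$, let $I^*$ be the set of points within distance $\operatorname{diam}(I)$ of it. Call a product cell $I\times J$ good if $P_X(I^*)\le R/n$ and $P_Y(J^*)\le R/n$.

If $(x,y)$ lies in a cell that is not good, then the Hardy–Littlewood maximal function of $f_X$ at $x$, or of $f_Y$ at $y$, exceeds $cR$. These functions are finite almost everywhere. We can thus fix $R$ so that the cells that are not good have total probability at most $\delta$ for all $n$.

Only $o(n^2)$ cells meet $E$, and the good ones among them have total probability at least $\delta$. The Cauchy–Schwarz inequality gives
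$$n^2\sum_{\text{good}}P_{XY}(I\times J)^2\to\infty .$$

Let $V$ count the good cells $I\times J$ that contain two observations, while no other observation has $X_i\in I^*$ or $Y_i\in J^*$. The two observations are mutual nearest neighbors in both samples, so $N_{1,1}\ge V$. Also,
$$\mathbb EV\ge\binom n2(1-2R/n)^n\sum_{\text{good}}P_{XY}(I\times J)^2\to\infty.$$

Resample one observation. A counted cell is lost only if the old observation was one of its two points, or if the new one has a coordinate in $I^*$ or $J^*$. Each cube occurs in at most one counted cell, so at most $C$ cells are lost. The expected number lost is at most $(2+2R)\mathbb EV/n$. The Efron–Stein inequality gives $\operatorname{Var}(V)\le C(2+2R)\mathbb EV$. Hence $N_{1,1}\to\infty$ in probability, while $\hat\lambda_{1,1}$ stays bounded. ∎

### S4. Geometry of the two-cluster model

Fix $\eta\in[0,1)$. In model (2), replace each $X_i$, independently with probability $\eta$, by an *outlier* $20p\,\Theta_i/V_i$. Here $\Theta_i$ is uniform on the unit sphere and $V_i$ is uniform on $(0,1)$, independently of everything else. Do the same, independently, for the $Y_i$. Points that are not replaced are *core* points. Outliers keep their unobserved signs.

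The joint density is bounded, and $r(x,y)=1+\theta\sigma(x)\sigma(y)$, where $\sigma$ is the sign of a core point and is zero for an outlier. Hence $\rho=\theta(1-\eta)$.

We work with the $X$ sample and omit its superscript. Let $F$ be the directed $k$-NNG of the core points, with ranked out-edges and with the outliers as isolated vertices. We take $F$ to be edgeless if there are at most $k$ core points. We write $\Gamma$ for a component of $F$.

**Lemma S3.** *If $\eta>0$, then with high probability $(\mathbf S,\mathbf D)$ equals a function of $F$ and the outlier values, and $G^X$ has no edge between a core point and an outlier.*

*Proof.* Core points have norm at most $3p$. The following hold with high probability:

- There are more than $k$ core points.
- For every unit vector $e$, more than $k$ outliers lie within distance $p$ of $20pe$. This follows from a finite covering of the sphere.
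- The $k+1$ largest norms differ from each other by more than $6p$, since their gaps are of order $n$ in probability.

By the first property, the nearest neighbors of core points are core points. For an outlier in direction $e$, apply the second property to $e$ and $-e$. Its $k$ nearest and $k$ farthest points are then all outliers. By the third property, the $k$ farthest points of every core point are the $k$ points of largest norm, in that order. ∎

**Lemma S4.** *Assume Condition 1, and put $M=(\log n)^{2p+3}$.*

*(a) The indices can be partitioned into blocks, and there is an event $\mathcal E_0$ of high probability, such that reversing all the signs in any set of blocks changes neither the partition nor the occurrence of $\mathcal E_0$. On $\mathcal E_0$, such reversals leave $F$ unchanged, blocks are unions of components, blocks have at most $M$ points, and signs are constant on components.*

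*(b) For each fixed $a$, $\mathbb E\sum_\Gamma|\Gamma|^a=O(n)$.*

*(c) We have $b<\infty$, and $n^{-1}\sum_\Gamma|\Gamma|^2\to1+\tilde b$ in probability, where $\tilde b=(1-\eta)b$.*

*Proof.* Each outlier forms its own block. Core points with opposite signs are farther apart than any two core points with the same sign.

*Case $p=1$.* Call the gap between consecutive core values $u<u'$ of the $U_i$ a *wall* if two conditions hold. The gap satisfies $u'-u>1/n$, and each of the windows $[u-1/n,u]$ and $[u',u'+1/n]$ contains more than $k$ core points of each sign. The walls cut the core points into blocks.

A window of length $1/n$ contains no wall, so its points belong to one block. Reversing blocks therefore neither creates nor destroys a wall. A point on either side of a wall has $k$ points of its own sign that are closer than every point across the wall. Hence its neighbors are determined within its block.

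An interval of length $3/n$ contains a wall if its middle third is empty and each outer third contains more than $k$ core points of each sign. For a Poisson sample, these events are independent over disjoint intervals and have probability bounded below. On a set of probability at most $1/2$, the law of the fixed-size sample has a bounded density with respect to that of the Poisson sample.

For $t\le n/12$, examine $t$ consecutive such intervals on each side of a given observation, stopping at the ends of $[0,1]$. Except with probability $Ce^{-ct}$, each side contains a wall or reaches an end, and the region examined contains at most $12t$ points. The size of the observation's block thus has an exponential tail, uniformly in $n$. This proves (b). It also proves (a), with $\mathcal E_0$ the event that a wall exists and all blocks have at most $M$ points.

*Case $p\ge2$, $k=1$.* The stage-$j$ cubes of $\mathcal K^p$ have probability $2^{-jp}$ and side at most $2^{-j}$. They are separated by at least $\delta=2^{-j}(j+1)^{-2}$. The first two facts imply that a ball of radius $\varepsilon\le1$ centered in $\mathcal K^p$ has probability at least $c\varepsilon^p$.

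Choose $j$ with $2^{jp}\asymp n/(\log n)^{2p+2}$, so that $n\delta^p\asymp(\log n)^2$. Group the core points according to the cube containing $U_i$. Let $\mathcal E_0$ be the event that all blocks have at most $M$ points and that every core point has another core point of its own sign at distance less than $\delta$. Binomial tail bounds and a union bound show that $\mathcal E_0$ has high probability. On this event, nearest neighbors are determined within blocks, which proves (a).

For (b), we adapt the descending chain argument of Häggström & Meester (1996). Consider a directed path of $t$ steps through distinct vertices of $F$. Its step lengths satisfy $r_1>\cdots>r_t$. The open balls of radii $r_i/2$ about the starting points of the steps are disjoint and contain no other core point. For $t\le n/2$, the expected number of such paths is therefore at most
$$n\int\mathbb I(\|u_1\|>\cdots>\|u_t\|)\prod_{i=1}^tCn\,e^{-cn\|u_i\|^p}\,du\le \frac{nC^t}{t!}.$$
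Every vertex leads along a directed path to the unique pair of mutual neighbors in its component. So a component whose longest directed path has $t$ steps has at most $\Delta^{t+1}$ vertices. Summing over $t\le n/2$ gives a bound $O(n)$. Longer paths contribute at most $n^a$ times the bound at $t=\lfloor n/2\rfloor$, which is negligible.

*Part (c).* By Lemma S1 applied to the core sample, the number of ordered links of $F$, divided by $n$, converges in probability to $(1-\eta)b_h$. Part (b) bounds this limit uniformly in $h$, so $b<\infty$. At most $\sum_\Gamma|\Gamma|^3/h$ ordered pairs lie in one component at graph distance greater than $h$. Letting $h\to\infty$ proves (c). ∎

### S5. Proofs of Theorems 4 and 5

Fix $\theta<\rho_c$ and $\eta\in[0,1)$. Steps 1–4 concern one sample, and Step 5 combines the two.

For $I\subset\{1,\ldots,n\}$, write $s_I=\prod_{i\in I}s_i$, and put $m=\sum_is_i$. Let $\beta_N(m)$ be the probability that $N$ fair signs have sum $m$. For $N\ge1$ and attainable $m$, the standard entropy bound gives
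$$\beta_N(m)\ge(N+1)^{-1}e^{-m^2/N}.\tag{5}$$

We use Bonami's hypercontractive inequality (O'Donnell, 2014, Chs 9–10). If $T_z$ multiplies $s_I$ by $z^{|I|}$, then, under the uniform law,
$$\|T_zf\|_{a'}\le\|f\|_a\quad\text{when } 1\le a\le a' \text{ and } z^2(a'-1)\le a-1 .$$
It has two consequences. First, on one coordinate, with $z=\tanh x$ and real $a\ge1$,
$$\cosh(ax)\le(\cosh x)^a\,[1+\{\max(a,2)-1\}z^2]^{a/2}.\tag{6}$$
Second, let $\epsilon,\epsilon'$ be independent and uniform on a subset of a discrete cube, and let $\omega$ be the uniform probability of that subset. If $0\le x_i\le x_*$, then
$$\mathbb E\exp\Big(\sum_ix_i\epsilon_i\epsilon_i'\Big)\le\omega^{-2x_*}\prod_i\cosh x_i.\tag{7}$$
To see this, let $f$ be the density of $\epsilon$ and put $z=\tanh x_*$. Expanding in monomials bounds the ratio of the left side to the product by $\|T_{\sqrt z}f\|_2^2\le\|f\|_{1+z}^2=\omega^{-2z/(1+z)}$.

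**Step 1: two ways of revealing more information.** From now on, include the indicator of $\mathcal E_0$ in $F$, and put $\mathcal G=\sigma(F,m)$. The conditional law of the signs given $\mathcal G$ is not explicit. We use one larger $\sigma$-field for small components and another for large ones.

Call a component *small* if it has at most $M_0=(\log n)^{1/2}$ vertices. Let $\mathcal R$ be the set of vertices in the other components. The *type* $t$ of a small component is its isomorphism class as a ranked directed graph, and $|t|$ is its size. There are at most $M_0^{kM_0+1}=n^{o(1)}$ types. On $\mathcal E_0$, let $n_t$ be the number of components of type $t$, and let $m_t$ be the sum of their signs, one per component. Sums over $t$ run over the types that occur.

Let $\mathcal G_1$ be generated by $\mathcal G$ and the $m_t$. The observations are exchangeable, and automorphisms of $F$ permute the components of each type arbitrarily. Hence, given $\mathcal G_1$ and on $\mathcal E_0$, the signs of the small components are uniform subject to the sums $m_t$.

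Let $\mathcal H$ be generated by $F$, the outlier set, the $U_i$, and the orbit of $s$ under block reversals. Put $\mathcal G_2=\sigma(\mathcal H,m)$. By Lemma S4(a), given $\mathcal H$ and on $\mathcal E_0$, we have $s_i=\tilde s_i\epsilon_B$ for $i$ in block $B$. Here $\tilde s$ is fixed and the $\epsilon_B$ are independent fair signs. In particular, $\mathbb E(m_t^2\mid\mathcal H)\le Mn_t$.

By Lemma S4, there is an $F$-measurable event $\mathcal E_F\subset\mathcal E_0$ of high probability on which
$$|\mathcal R|\le n/M^2,\qquad\sum_\Gamma|\Gamma|^2=\{1+\tilde b+o(1)\}n,\qquad\#\text{outliers}=\{\eta+o(1)\}n,$$
with deterministic bounds on the error terms. Define:

- $\mathcal E_1\in\mathcal G_1$, the part of $\mathcal E_F$ on which $\sum_tm_t^2/n_t\le n^{1/4}$;
- $\mathcal E_2\in\mathcal G_2$, the part of $\mathcal E_F$ on which the observed value of $m$ has probability at least $n^{-2}$ given $\mathcal H$;
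- $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\{|m|\le n^{2/3}\}$.

The event $\mathcal E$ is invariant under permutations of the indices. It has high probability, by Markov's inequality and because $m$ takes at most $n+1$ values.

**Step 2: a generating function bound.** Fix $b'>b$. We claim that, for large $n$ and $0\le z\le (b')^{-1/2}$,
$$\sum_Iz^{|I|}\,\mathbb E(\mathbb I_{\mathcal E}s_I\mid\mathcal G)^2\le2(1+b'z^2)^{n/2}.\tag{8}$$

Write $z=\tanh x$. Since $b'>1$, we have $x\asymp z$ on this range. Take two copies of the sample that are conditionally independent given $\mathcal G$, and mark the second with primes. The left side of (8) equals
$$(\cosh x)^{-n}\,\mathbb E(\mathbb I_{\mathcal E}\mathbb I_{\mathcal E'}e^{xO}\mid\mathcal G),\qquad O=\sum_is_is_i'.$$
Split $O=O_1+O_2$, where $O_2$ is the sum over $\mathcal R$. Apply Hölder's inequality with conjugate exponents $\gamma_1\in(1,2)$ and $\gamma_2$. In the factor containing $O_a$, enlarge $\mathcal E$ to $\mathcal E_a$.

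For $a=1,2$, the quantity $\mathbb E(\mathbb I_{\mathcal E_a}\mathbb I_{\mathcal E_a'}e^{\gamma_axO_a}\mid\mathcal G)$ is a combination of the squares $\mathbb E(\mathbb I_{\mathcal E_a}s_I\mid\mathcal G)^2$ with nonnegative $\mathcal G$-measurable coefficients. By Jensen's inequality, it is at most the conditional mean of the same quantity formed with $\mathcal G_a$ in place of $\mathcal G$. We can then apply (7).

For $a=1$, inequality (5) gives $\omega\ge\exp(-2n^{1/4})$, and $x_*=\gamma_1xM_0$. The first Hölder factor is thus at most
$$\exp(4xM_0n^{1/4})\prod_\Gamma\cosh(\gamma_1x|\Gamma|)^{1/\gamma_1}.$$
By (6) and concavity of the logarithm, the product is at most $(\cosh x)^n(1+b_*z^2)^{n/2}$, where
$$b_*=\frac1n\sum_\Gamma|\Gamma|\{\max(\gamma_1|\Gamma|,2)-1\}\le\gamma_1(1+\tilde b)-1+\eta+o(1).$$
Since $\tilde b+\eta\le b$, we can fix $\gamma_1$ so close to one that $b_*\le b'-c$.

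For $a=2$, we have $O_2=\sum_B|B\cap\mathcal R|\,\epsilon_B\epsilon_B'$, with $\sum_B|B\cap\mathcal R|^2\le M|\mathcal R|\le n/M$. Also $\omega\ge n^{-2}$ and $x_*=\gamma_2xM$. The second factor is thus at most
$$\exp\{\gamma_2x^2n/(2M)+4xM\log n\}.$$

The left side of (8) is therefore at most
$$(1+b'z^2)^{n/2}\exp\{-cnz^2+o(n)z^2+o(n^{1/2})z\}.$$
The supremum of the exponent over $z\ge0$ tends to zero, which proves (8).

Define
$$D_j(m)=\sum_{|I|=j}\mathbb E\{\mathbb E(\mathbb I_{\mathcal E}s_I\mid\mathcal G)^2\mid m\},\qquad d_j=\binom nj-\binom n{j-1}.$$
For $1\le j\le n/2$, take $z^2=j/\{b'(n-j)\}$ in (8). Stirling's formula gives $n^nj^{-j}(n-j)^{j-n}\le Cj^{1/2}\binom nj$, and $\binom nj\le(j+1)d_j$. Hence
$$D_j(m)\le C(j+1)(b')^{j/2}d_j^{1/2},\qquad 0\le j\le n/2.\tag{9}$$

**Step 3: a spectral bound.** Define an operator $\Phi$ on $L^2(\{-1,1\}^n)$ by
$$\langle f,\Phi g\rangle=\mathbb E\big[\mathbb E\{\mathbb I_{\mathcal E}f(s)\mid F\}\,\mathbb E\{\mathbb I_{\mathcal E}g(s)\mid F\}\big].$$
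Define $\bar\Phi$ in the same way with $\mathcal G$ in place of $F$. Then $0\le\Phi\le\bar\Phi$, and both operators commute with permutations of the coordinates.

We use a classical decomposition (Diaconis, 1988). The permutation representation on $l$-subsets of $\{1,\ldots,n\}$ is a direct sum of inequivalent irreducible representations $\mathcal V_j$, $0\le j\le\min(l,n-l)$, of dimensions $d_j$. This applies both to the span of the monomials of degree $l$ and to the functions supported on a slice $\{\sum_i s_i=m\}$. In degree $j$, the copy of $\mathcal V_j$ is spanned by the permutations of the unit vector
$$\phi=2^{-j/2}\prod_{i=1}^j(s_{2i-1}-s_{2i}).$$

Because $m$ is $\mathcal G$-measurable, $\bar\Phi$ preserves the functions supported on each slice. By Schur's lemma, it acts on the copy of $\mathcal V_j$ in slice $m$ as a scalar $\mu_j(m)$. This scalar is zero if $|m|>n^{2/3}$.

Let $\mathbb I_m$ denote multiplication by the indicator of the slice. The function $\mathbb I_m\phi$ lies in that copy of $\mathcal V_j$ and has squared norm $\beta_{n-2j}(m)$. The trace of $\mathbb I_m\bar\Phi\mathbb I_m$ over the monomials of degree $j$ is $\beta_n(m)D_j(m)$. It is at least the trace over the span of the permutations of $\phi$, so
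$$d_j\,\mu_j(m)\,\beta_{n-2j}(m)\le\beta_n(m)D_j(m).\tag{10}$$

For attainable $|m|\le\min(n^{2/3},n-2j)$, we have $\beta_n(m)/\beta_{n-2j}(m)\le\{1+o(1)\}^j$ uniformly. When $j\le n/4$, this follows from
$$\frac{\beta_{N+2}(m)}{\beta_N(m)}=\frac{(N+1)(N+2)}{(N+2)^2-m^2}.$$
When $j>n/4$, inequality (5) bounds the ratio by $(n+1)e^{|m|}=e^{o(n)}$.

Since $b'>b$ was arbitrary, (9) and (10) show that, for every $b'>b$ and all large $n$,
$$\max_m\mu_j(m)\le C(b')^{j/2}d_j^{-1/2},\qquad 0\le j\le n/2.\tag{11}$$
Let $\Phi_l$ be the compression of $\Phi$ to the span of the monomials of degree $l$. It acts on its copy of $\mathcal V_j$ as a nonnegative scalar. Since $\Phi\le\bar\Phi$, this scalar also obeys the bound (11).

**Step 4: entries of fixed degree.** Now take two copies of the sample that are conditionally independent given $F$ alone. We claim that $n^{-1/2}(O,m,m')$ converges in distribution to three independent centered normal variables, with variances $1+\tilde b$, $1$ and $1$.

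Given $\mathcal H$ and on $\mathcal E_0$, the sum $m$ is a combination of independent fair signs with coefficients of size at most $M$. The conditional characteristic function of $n^{-1/2}m$ is thus $\exp(-u^2v_n/2)+o(1)$, for some $\mathcal H$-measurable $v_n\ge0$. Unconditionally, $n^{-1/2}m$ is asymptotically standard normal. The Laplace transform of $v_n$ therefore converges to that of the constant one, and $v_n\to1$ in probability. It follows that $n^{-1/2}m$ is asymptotically standard normal given $F$. This proves the claim for $(m,m')$.

Next, condition on $\mathcal G_1$ for both copies. Then $O_1=\sum_t|t|\,Q_t$, where the $Q_t$ are independent inner products of uniformly permuted sign vectors. They satisfy
$$\mathbb EQ_t=m_tm_t'/n_t,\qquad \operatorname{Var}(Q_t)=n_t+O(1+m_t^2/n_t+m_t'^2/n_t).$$
With high probability, $O_1$ therefore has conditional mean $o(n^{1/2})$. By Lemma S4(b) and (c), its conditional variance is $\{1+\tilde b+o(1)\}n$.

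Each $Q_t$ is a constant plus four times a hypergeometric variable. A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin & Mikhailov, 1982). Lindeberg's theorem then applies to $O_1$, with summands bounded by $4M_0$.

Finally, on $\mathcal E_F$, Jensen's inequality with respect to $\mathcal H$ gives
$$\mathbb E(O_2^2\mid F)=\sum_{i,j\in\mathcal R}\mathbb E(s_is_j\mid F)^2\le M|\mathcal R|=o(n).$$
This proves the claim.

By (8) and Jensen's inequality, $\mathbb E\{\mathbb I_{\mathcal E}\mathbb I_{\mathcal E'}\cosh(n^{-1/2}O)\}$ is bounded. The sums $m$ and $m'$ are sub-Gaussian. Hence all joint moments of $n^{-1/2}(O,m,m')$ on $\mathcal E\cap\mathcal E'$ converge as well.

Let $I\cap I'$, $I\setminus I'$ and $I'\setminus I$ have fixed sizes $a_0,a_1,a_2$, and put $v=a_0+a_1+a_2$. By exchangeability, $\langle s_I,\Phi s_{I'}\rangle=\mathbb E(\mathbb I_{\mathcal E}\mathbb I_{\mathcal E'}s_Is'_{I'})$ is unchanged if we average over all $(n)_v$ choices of distinct indices.

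Expand this sum over distinct indices by inclusion–exclusion over set partitions. Each part contributes one of the power sums $n$, $O$, $m$, $m'$. Only singletons and pairs of like factors contribute at order $n^{v/2}$, and each such pair has weight $-n$. These terms form the monic Hermite polynomials $\mathrm{He}_a$, so
$$n^{v/2}\langle s_I,\Phi s_{I'}\rangle=\mathbb E\Big\{\mathbb I_{\mathcal E}\mathbb I_{\mathcal E'}\,\mathrm{He}_{a_0}\Big(\frac O{\sqrt n}\Big)\mathrm{He}_{a_1}\Big(\frac m{\sqrt n}\Big)\mathrm{He}_{a_2}\Big(\frac{m'}{\sqrt n}\Big)\Big\}+o(1).$$
Taking normal expectations gives
$$n^{v/2}\langle s_I,\Phi s_{I'}\rangle\to\begin{cases}(a_0-1)!!\;\tilde b^{\,a_0/2},&a_1=a_2=0\text{ and }a_0\text{ even},\\0,&\text{otherwise.}\end{cases}\tag{12}$$

**Step 5: the likelihood ratio.** Let $\mathbb E_0$ denote expectation in the model with $\theta=0$, and let $L$ be the likelihood ratio of $(F^X,F^Y)$. The likelihood ratio of the full data, including the signs, is $\prod_i(1+\theta s^X_is^Y_i)$. Restricting it to $\mathcal E^X\cap\mathcal E^Y$ and conditioning on $(F^X,F^Y)$ gives
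$$\tilde L=\sum_l\theta^lL_l,\qquad L_l=\sum_{|I|=l}\mathbb E(\mathbb I_{\mathcal E^X}s^X_I\mid F^X)\,\mathbb E(\mathbb I_{\mathcal E^Y}s^Y_I\mid F^Y).$$
We have $0\le\tilde L\le L$. Also $\mathbb E_0(L-\tilde L)\to0$, because the marginal laws do not depend on $\theta$.

Choose $b'_Z>b^Z$ with $b'_Xb'_Y\theta^4<1$. By (11),
$$\mathbb E_0L_l^2=\operatorname{tr}(\Phi^X_l\Phi^Y_l)\le C\sum_{j\le l}(b'_Xb'_Y)^{j/2}\le C(l+1)(b'_Xb'_Y)^{l/2}.$$
The series for $\tilde L$ thus converges in $L^2$, uniformly in large $n$.

There are asymptotically $n^v/(a_0!\,a_1!\,a_2!)$ pairs $(I,I')$ with given sizes. By (12), $\mathbb E_0L_lL_{l'}$ tends to zero unless $l=l'=2i$ for some $i$. In that case it tends to $\binom{2i}i4^{-i}(\tilde b^X\tilde b^Y)^i$. Consequently,
$$\mathbb E_0\tilde L^2\to(1-\kappa)^{-1/2},\qquad\kappa=\tilde b^X\tilde b^Y\theta^4.\tag{13}$$

Let $\mathbf N$ be the vector of cycle counts $N_{1,h},\ldots,N_{J,h}$ computed from $F^X$ and $F^Y$. Put $\tilde\lambda_{\ell,h}=(1-\eta)^{2\ell}\lambda_{\ell,h}$. By Theorem 2, Remark S1 and Lemma S3, the coordinates of $\mathbf N$ have independent Poisson limits. Their means are $\tilde\lambda_{\ell,h}$ under the null and $\tilde\lambda_{\ell,h}(1+\theta^{2\ell})$ under the alternative. Taking ratios of point probabilities gives, under the null,
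$$\mathbb E_0(\tilde L\mid\mathbf N)=\prod_{\ell\le J}(1+\theta^{2\ell})^{N_{\ell,h}}\exp(-\tilde\lambda_{\ell,h}\theta^{2\ell})+o_p(1).$$
By Fatou's lemma and (13),
$$\limsup_n\mathbb E_0\{\tilde L-\mathbb E_0(\tilde L\mid\mathbf N)\}^2\le(1-\kappa)^{-1/2}-\exp\Big(\sum_{\ell\le J}\tilde\lambda_{\ell,h}\theta^{4\ell}\Big).\tag{14}$$
The right side tends to zero as $h,J\to\infty$, because $\sum_\ell\kappa^\ell/(2\ell)=-\tfrac12\log(1-\kappa)$.

Hence $L$ converges in distribution to $W$, with $\tilde b^Z$ in place of $b^Z$. The partial products of $W$ form an $L^2$-bounded martingale, so $\mathbb EW=1$ and $\mathbb EW^2=(1-\kappa)^{-1/2}$. The terms of the series for $\log W$ have summable means and variances, so $W>0$ almost surely. By Le Cam's first lemma, the two laws of $(F^X,F^Y)$ are mutually contiguous.

*Proof of Theorem 4.* Lemma S4(c) gives $\rho_c>0$. Choose $\theta\in(\rho,\rho_c)$ and $\eta=1-\rho/\theta$. The variables that generate the outlier values are independent of $(F^X,F^Y)$ and have the same law under both hypotheses. Lemma S3 therefore transfers mutual contiguity to the four matrices.

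If the power tended to one along a subsequence, contiguity would force the null rejection probability to do so too. This contradicts $\alpha<1$. ∎

*Proof of Theorem 5.* Take $\eta=0$. The pair $(\mathbf S^X,\mathbf S^Y)$ is a function of $(F^X,F^Y)$ and determines $\mathbf N$. Thus (14) also holds with $\mathbb E_0(\tilde L\mid\mathbf S^X,\mathbf S^Y)$ in place of $\tilde L$. The likelihood ratio $L_S$ of this pair therefore converges in distribution to $W$.

By the Neyman–Pearson lemma, the greatest power is
$$\inf_{0\le c\le1/\alpha}\{c\alpha+1-\mathbb E_0\min(L_S,c)\}.$$
The expression in braces converges uniformly in $c$, which gives the stated limit. Since $W>0$, we have $\mathbb E\min(W,c)/c\to1$ as $c\downarrow0$, so the limit is less than one. The last bound is the Cauchy–Schwarz inequality for the covariance between $W$ and a test of size $\alpha$. ∎

### S6. Proofs of Propositions 1 and 2, and Table 1

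*Proposition 1.* The spacings of a Poisson process are independent and identically distributed. A spacing fails to be an edge of the 1-NNG exactly when it exceeds both adjacent spacings. The origin is thus connected to the $j$th point on its right exactly when $j+2$ consecutive spacings have no interior local maximum. Of their $(j+2)!$ orderings, $2^{j+1}$ have this property. Hence $b_1^Z=2\cdot4/3!=4/3$, and
$$b^Z=2\sum_{j\ge1}\frac{2^{j+1}}{(j+2)!}=e^2-5.\qquad∎$$

*Proposition 2.* The first assertion follows from Theorem 5.

For the second, suppose both signs occur in each sample, which holds with high probability. The farthest point from an observation is then the sample minimum if its sign is positive, and the sample maximum otherwise. So $\mathbf D^Z$ determines $s^Z$ up to a global reversal, and $|\sum_is^X_is^Y_i|$ is a function of $(\mathbf D^X,\mathbf D^Y)$. For any $\theta>0$, this statistic equals $\theta n+O_p(n^{1/2})$. Under permutation, the sum has mean $m^Xm^Y/n=O_p(1)$ and variance at most $2n$. The permutation test is therefore consistent. ∎

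*Table 1.* By Theorem 2 and Proposition 1, the common edge count has Poisson limits with means $8/9$ under the null and $8(1+\theta^2)/9$ under the alternative. The limiting likelihood ratio has second moment $\exp(8\theta^4/9)$. The Cauchy–Schwarz bound then gives power below $0.157$ for $\theta\le0.7$.

At $\theta=0.5$, Theorem 5 gives the bound $0.159$. The entries equal to one follow from Theorem 3 and the proof of Proposition 2.
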